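\documentclass[11pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bL}{\mathbf{L}_{\mathbf{g}}}
\newcommand{\blam}{\boldsymbol{\lambda}^{\ast}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{A Short Proof of the $O(1/t)$ Convergence Rate of the Yu--Neely Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the primal-dual gradient algorithm of Yu and Neely for smooth convex programs with nonlinear inequality constraints. Its $O(1/t)$ convergence rate was originally obtained from a Lyapunov drift analysis of virtual queues. We observe that if each queue is recorded just before the maximum in its update is taken, then the primal update is a projected gradient step on the classical augmented Lagrangian. The textbook estimate for such a step then telescopes by itself, so no separate drift bound is needed. The resulting proof consists of one chain of inequalities and a short induction. It covers every step size allowed by the original theorem, with the same objective bound and a smaller constraint bound.
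\end{abstract}

\section{Introduction}

Let $\X\subseteq\mathbb{R}^n$ be compact and convex, and let $f,g_1,\ldots,g_m$ be convex and continuously differentiable on $\X$. Write $\bg=[g_1,\ldots,g_m]^T$. The problem of interest is
\begin{align}
\text{minimize } f(\bx)\quad\text{subject to}\quad \bg(\bx)\leq\mathbf{0},\quad \bx\in\X. \label{eq:program}
\end{align}
Norms are Euclidean. Inequalities, maxima and the positive part $[u]_+=\max\{u,0\}$ act on vectors componentwise. We work under the hypotheses of \cite{YN16}.

\begin{Assumption}[Basic Assumptions]\label{as:basic}~
\begin{itemize}
\item Problem \eqref{eq:program} has an optimal solution $\bx^\ast$.
\item On $\X$, the maps $\nabla f$, $\nabla g_k$ and $\bg$ are Lipschitz with moduli $L_f$, $L_{g_k}$ and $\beta$, respectively. Put $\bL=[L_{g_1},\ldots,L_{g_m}]^T$.
\item We have $\norm{\bg(\bx)}\leq C$ on $\X$, and the diameter of $\X$ is at most $R$.
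\end{itemize}
\end{Assumption}

\begin{Assumption}[Lagrange Multipliers]\label{as:dual}
Some vector $\blam\geq\mathbf{0}$ satisfies $\min_{\bx\in\X}\{f(\bx)+(\blam)^T\bg(\bx)\}=f(\bx^\ast)$.
\end{Assumption}

\subsection{The Yu--Neely Algorithm}

\begin{algorithm}
\caption{Algorithm 3 in \cite{YN16}}\label{alg}
Given $\gamma>0$ and $\bx(-1)\in\X$, set $\bQ(0)=\max\{\mathbf{0},-\bg(\bx(-1))\}$. For $t=0,1,2,\ldots$, compute
\begin{align*}
\bw(t)&=\bQ(t)+\bg(\bx(t-1)),\\
\bd(t)&=\nabla f(\bx(t-1))+\textstyle\sum_{k=1}^m w_k(t)\nabla g_k(\bx(t-1)),\\
\bx(t)&=\mathcal{P}_{\X}[\bx(t-1)-\gamma\bd(t)],\\
\bQ(t+1)&=\max\{\bQ(t)+\bg(\bx(t)),\,-\bg(\bx(t))\}.
\end{align*}
Here $\mathcal{P}_{\X}$ denotes projection onto $\X$. The output after $t\geq1$ iterations is $\overline{\bx}(t)=\frac1t\sum_{\tau=0}^{t-1}\bx(\tau)$.
\end{algorithm}

Suppose that the step size in Algorithm \ref{alg} satisfies
\begin{align}
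\frac{1}{\sqrt{\gamma}}\geq \norm{\bL}R+\sqrt{D},\qquad\text{where } D=\beta^2+L_f+2\norm{\bL}\big(\norm{\blam}+C\big). \label{eq:gamma}
\end{align}
The main result of Yu and Neely \cite[Theorem 3]{YN16} is that, for all $t\geq1$ and all $k$,
\begin{align}
f(\overline{\bx}(t))\leq f(\bx^\ast)+\frac{R^2}{2\gamma t},\qquad
g_k(\overline{\bx}(t))\leq\frac1t\Big(2\norm{\blam}+\frac{R}{\sqrt\gamma}+C\Big). \label{eq:YN}
\end{align}

Their method, introduced in \cite{YN15} and used again in \cite{YN17}, bounds the drift of $\frac12\norm{\bQ(t)}^2$ by a case analysis and adds a separate estimate for the primal step. This leaves a remainder $\frac12[\norm{\bg(\bx(t))}^2-\norm{\bg(\bx(t-1))}^2]$. Further case analyses are needed to dispose of it: they compare $\norm{\bQ(t)}$ with $\norm{\bg(\bx(t-1))}$, in one direction for $t=0$ and in the other for $t\geq1$.

\subsection{Saddle Point Methods}

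The weights in Algorithm \ref{alg} obey $\bw(t+1)=[\bw(t)+2\bg(\bx(t))-\bg(\bx(t-1))]_+$. The algorithm is thus an instance of the later saddle point method of Hamedani and Aybat \cite{HA18}, which offers a second route to an $O(1/t)$ rate. That route estimates the primal and dual projections separately, and handles the extrapolation through a cross term and Young's inequality. It also needs an additional argument for \eqref{eq:program}, where the Lagrangian is not smooth uniformly in the multiplier.

\subsection{Augmented Lagrangian Methods}

The augmented Lagrangian for inequality constraints is due to Rockafellar \cite{R73}. Its link with extrapolated primal-dual methods is known for bilinear problems \cite{CP11} and for equality constraints \cite{RL25}. Two analyses of related algorithms are closest to ours. Xu \cite{X17} takes one gradient step on this function per iteration and uses its convexity as we do, but updates the multipliers differently. Zhu, Liu and Tran-Dinh \cite[eq.~(30)]{ZLT20} study a scheme with penalty $\rho$ and dual step size $\eta$, and our expansion of the square in Lemma \ref{lm:step} has a counterpart in their Lemma 1. The substitution below turns Algorithm \ref{alg} into their scheme with $\rho=\eta=1$. Their analysis excludes this case, since its one-iteration bound contains the factor $1/(\rho-\eta)$.

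\subsection{New Proof}

We replace $\bQ(t+1)$ by the first argument of the maximum that defines it, $\by(t+1)=\bQ(t)+\bg(\bx(t))$. The direction $\bd(t)$ is then the gradient at $\bx(t-1)$ of the convex function
\begin{align}
A_t(\bz)=f(\bz)+\tfrac12\norm{[\by(t)+\bg(\bz)]_+}^2, \label{eq:A}
\end{align}
which is the augmented Lagrangian up to a constant. We run the usual proof for a projected gradient step on $A_t$. It starts from $f(\bx(t))+\frac12\norm{\by(t+1)}^2$ and ends at $A_t(\bx^\ast)\leq f(\bx^\ast)+\frac12\norm{\by(t)}^2$, so it accounts for the dual update as well. The drift lemma, the remainder, the norm comparisons and the cross term never arise.

From \cite{YN15,YN16} we keep two ideas: the dual variable dominates the accumulated constraint values, and strong duality bounds it inductively. Both are proved below. No lemma of those papers is assumed.

\section{Preliminaries and Basic Analysis}

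This section recalls two textbook inequalities and makes the change of variables.

\subsection{Preliminaries}

Let $\bx,\bx',\bz\in\X$. If $\nabla h$ is Lipschitz on $\X$ with modulus $L$, the descent lemma \cite[Proposition A.24]{B99} gives
\begin{align}
h(\bx')-h(\bx)\leq\nabla h(\bx)^T(\bx'-\bx)+\tfrac{L}{2}\norm{\bx'-\bx}^2. \label{eq:descent}
\end{align}
If $\bx'=\mathcal{P}_{\X}[\bx-\gamma\bd]$, the projection theorem \cite[Proposition 2.1.3]{B99} gives $(\bx-\gamma\bd-\bx')^T(\bz-\bx')\leq0$. Expanding the squares shows that this is the same as
\begin{align}
\bd^T(\bx'-\bx)+\tfrac{1}{2\gamma}\norm{\bx'-\bx}^2\leq\bd^T(\bz-\bx)+\tfrac{1}{2\gamma}\big[\norm{\bz-\bx}^2-\norm{\bz-\bx'}^2\big]. \label{eq:proj}
\end{align}

\subsection{A Change of Variables for the Virtual Queues}

Define $\by(0)=\mathbf{0}$ and $\by(t+1)=\bQ(t)+\bg(\bx(t))$ for $t\geq0$. These vectors may have negative entries.

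\begin{Lem}\label{lm:y}
For all $t\geq0$, we have $\bw(t)=[\by(t)+\bg(\bx(t-1))]_+$ and $\by(t)\geq\sum_{\tau=0}^{t-1}\bg(\bx(\tau))$.
\end{Lem}
\begin{IEEEproof}
The initialization and the update of the queues both read $\bQ(t)=\max\{\by(t),-\bg(\bx(t-1))\}$. Adding $\bg(\bx(t-1))$ gives the first claim. Since $\bQ(t)\geq\by(t)$, we also have $\by(t+1)\geq\by(t)+\bg(\bx(t))$, which sums to the second.
\end{IEEEproof}

\section{Convergence Rate Analysis of Algorithm \ref{alg}}

This section estimates a single iteration and then sums the estimate.

\subsection{An Upper Bound for One Iteration}

\begin{Lem}\label{lm:step}
Let $t\geq0$ and put $\delta(t)=\frac{1}{2\gamma}[\norm{\bx^\ast-\bx(t-1)}^2-\norm{\bx^\ast-\bx(t)}^2]$. If $\beta^2+L_f+\norm{\bL}(\norm{\by(t)}+C)\leq1/\gamma$, then
\begin{align*}
f(\bx(t))+\tfrac12\norm{\by(t+1)}^2\leq f(\bx^\ast)+\tfrac12\norm{\by(t)}^2+\delta(t).
\end{align*}
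\end{Lem}
\begin{IEEEproof}
Abbreviate $\bx=\bx(t-1)$, $\bx'=\bx(t)$, $\bw=\bw(t)$ and $\bd=\bd(t)$. The function $u\mapsto\frac12[u]_+^2$ is convex and nondecreasing, with derivative $[u]_+$. Hence the function $A_t$ in \eqref{eq:A} is convex, and Lemma \ref{lm:y} gives
\begin{align*}
A_t(\bx)=f(\bx)+\tfrac12\norm{\bw}^2,\qquad \nabla A_t(\bx)=\bd.
\end{align*}
The function $\phi=f+\bw^T\bg$ also has gradient $\bd$ at $\bx$. Lemma \ref{lm:y} gives $\norm{\bw}\leq\norm{\by(t)}+C$, so $\nabla\phi$ is Lipschitz with modulus $L_f+\norm{\bL}\norm{\bw}\leq1/\gamma-\beta^2$. Therefore
\begin{align*}
f(\bx')+\tfrac12\norm{\by(t+1)}^2
&\overset{(a)}{=}A_t(\bx)+\phi(\bx')-\phi(\bx)+\tfrac12\norm{\bg(\bx')-\bg(\bx)}^2\\
&\overset{(b)}{\leq}A_t(\bx)+\bd^T(\bx'-\bx)+\tfrac{1}{2\gamma}\norm{\bx'-\bx}^2\\
&\overset{(c)}{\leq}A_t(\bx)+\bd^T(\bx^\ast-\bx)+\delta(t)\\
&\overset{(d)}{\leq}A_t(\bx^\ast)+\delta(t)\\
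&\overset{(e)}{\leq}f(\bx^\ast)+\tfrac12\norm{\by(t)}^2+\delta(t),
\end{align*}
where (a) expands the square of $\by(t+1)=\bw+[\bg(\bx')-\bg(\bx)]$; (b) uses \eqref{eq:descent} for $\phi$ and the Lipschitz continuity of $\bg$; (c) is \eqref{eq:proj} with $\bz=\bx^\ast$; (d) uses the convexity of $A_t$; and (e) uses $\bg(\bx^\ast)\leq\mathbf{0}$.
\end{IEEEproof}

\subsection{Objective Value and Constraint Violations}

The following theorem is \eqref{eq:YN} with the term $C$ removed from the constraint bound.

\begin{Thm}\label{thm:main}
Let Assumptions \ref{as:basic} and \ref{as:dual} hold, and run Algorithm \ref{alg} with any $\gamma>0$ satisfying \eqref{eq:gamma}. Then, for all $t\geq1$ and $k\in\{1,\ldots,m\}$,
\begin{align*}
f(\overline{\bx}(t))\leq f(\bx^\ast)+\frac{R^2}{2\gamma t},\qquad
g_k(\overline{\bx}(t))\leq\frac1t\Big(2\norm{\blam}+\frac{R}{\sqrt\gamma}\Big).
\end{align*}
\end{Thm}
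\begin{IEEEproof}
Put $B=2\norm{\blam}+R/\sqrt\gamma$. By \eqref{eq:gamma}, both factors of $\frac{1}{\sqrt\gamma}\big(\frac{1}{\sqrt\gamma}-\norm{\bL}R\big)$ are at least $\sqrt{D}$. So $1/\gamma\geq D+\norm{\bL}R/\sqrt\gamma$, and in particular
\begin{align}
\beta^2+L_f+\norm{\bL}(B+C)\leq1/\gamma. \label{eq:weak}
\end{align}
Thus Lemma \ref{lm:step} applies at every iteration $\tau$ with $\norm{\by(\tau)}\leq B$.

We show by induction that this bound always holds. It holds for $\by(0)=\mathbf{0}$. Let $t\geq1$ and suppose that it holds for all $\tau<t$. Summing Lemma \ref{lm:step} over these $\tau$ gives
\begin{align}
\sum_{\tau=0}^{t-1}\big[f(\bx(\tau))-f(\bx^\ast)\big]+\frac12\norm{\by(t)}^2\leq\sum_{\tau=0}^{t-1}\delta(\tau)\leq\frac{R^2}{2\gamma}. \label{eq:sum}
\end{align}
By Assumption \ref{as:dual} and Lemma \ref{lm:y}, the sum on the left is at least
\begin{align*}
-(\blam)^T\sum_{\tau=0}^{t-1}\bg(\bx(\tau))\geq-(\blam)^T\by(t)\geq-\norm{\blam}\norm{\by(t)}.
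\end{align*}
Hence $\norm{\by(t)}\big(\norm{\by(t)}-2\norm{\blam}\big)\leq R^2/\gamma$. This forces $\norm{\by(t)}\leq B$, since otherwise both factors would exceed $R/\sqrt\gamma$. The induction is complete, and \eqref{eq:sum} holds for all $t\geq1$.

Jensen's inequality and \eqref{eq:sum} give the objective bound. Jensen's inequality and Lemma \ref{lm:y} give $g_k(\overline{\bx}(t))\leq y_k(t)/t\leq B/t$.
\end{IEEEproof}

\begin{Rem}
Since $\bg(\overline{\bx}(t))\leq\by(t)/t$, the whole violation vector satisfies $\norm{[\bg(\overline{\bx}(t))]_+}\leq B/t$. The queue bound $\norm{\bQ(t)}\leq B+C$ of \cite[Lemma 9]{YN16} also follows, from $\bQ(t)=\max\{\by(t),-\bg(\bx(t-1))\}$.
\end{Rem}

\subsection{Step Sizes in Practice}

The rule \eqref{eq:gamma} entered the proof only through the weaker condition \eqref{eq:weak}, and $R$ served only as a bound on $\norm{\bx^\ast-\bx(-1)}$. The conclusions of Theorem \ref{thm:main} therefore hold under \eqref{eq:weak} alone, with $R$ taken to be any bound on this initial distance. In particular, a good starting point permits a longer step when the constraints are nonlinear. For linear constraints, $\bL=\mathbf{0}$ and the condition is $\gamma(\beta^2+L_f)\leq1$.

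\section{Conclusion}

This paper gives a short proof of the $O(1/t)$ rate of the Yu--Neely algorithm. After a change of variables, a single projected gradient estimate for the augmented Lagrangian covers both the primal and the dual update. Its sum \eqref{eq:sum} bounds the objective error, the constraint violations and the smoothness modulus met at the next step. This recovers the theorem of \cite{YN16} in full, with a sharper constraint bound.

\begin{thebibliography}{10}

\bibitem{YN16}
H.~Yu and M.~J. Neely, ``A primal-dual type algorithm with the $O(1/t)$ convergence rate for large scale constrained convex programs,'' arXiv:1604.02216, 2016.

\bibitem{YN15}
H.~Yu and M.~J. Neely, ``A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs,'' arXiv:1512.08370, 2015.

\bibitem{YN17}
H.~Yu and M.~J. Neely, ``A primal-dual parallel method with $O(1/\epsilon)$ convergence for constrained composite convex programs,'' arXiv:1708.00322, 2017.

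\bibitem{HA18}
E.~Yazdandoost Hamedani and N.~S. Aybat, ``A primal-dual algorithm for general convex-concave saddle point problems,'' arXiv:1803.01401, 2018.

\bibitem{R73}
R.~T. Rockafellar, ``A dual approach to solving nonlinear programming problems by unconstrained optimization,'' \emph{Mathematical Programming}, vol.~5, pp.~354--373, 1973.

\bibitem{CP11}
A.~Chambolle and T.~Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{Journal of Mathematical Imaging and Vision}, vol.~40, pp.~120--145, 2011.

\bibitem{RL25}
J.~Ramirez and S.~Lacoste-Julien, ``Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise,'' arXiv:2509.22500, 2025.

\bibitem{X17}
Y.~Xu, ``First-order methods for constrained convex programming based on linearized augmented Lagrangian function,'' arXiv:1711.08020, 2017.

\bibitem{ZLT20}
Y.~Zhu, D.~Liu, and Q.~Tran-Dinh, ``A new primal-dual algorithm for a class of nonlinear compositional convex optimization problems,'' arXiv:2006.09263, 2020.

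\bibitem{B99}
D.~P. Bertsekas, \emph{Nonlinear Programming}, 2nd~ed. Athena Scientific, 1999.

\end{thebibliography}

\end{document}
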